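# Learning to Select for a Predefined Ranking without Spurious Local Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract**

When search results must be shown in a fixed order, the list can be improved only by dropping items. Ustimenko et al. (2019) smooth this problem by selecting items independently at random. They show that spurious local maxima appear if the position weights are strictly log-convex, as in DCG, or strictly log-concave. We prove that in both cases the cause is independence. One random threshold shared by all items removes every spurious local maximum exactly when the weights are log-convex. Systematic sampling does so exactly when they are log-concave. For the two objectives of the earlier paper, we determine the worst ratio between the optimum and a local maximum that traps ascent, for all weights and list lengths. For DCG on $n$ items, it is of order $n/\log n$. We also find the largest possible number of strict local maxima under independent selection in both classes, and correct the earlier claim that the lower-bound objective has no spurious maxima under geometric weights.

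## 1. Introduction

A shop that sorts offers by price cannot move a relevant offer up, except by hiding cheaper ones. Ustimenko et al. (2019) call the task of learning what to hide *learning to select with order* (LSO). They give each item a probability, select the items independently, and maximize either the expected quality of the list or a lower bound on it.

Their main theorem concerns the local maxima of these two objectives. It states that non-global ones exist for strictly log-convex and strictly log-concave weights, and do not exist for geometric weights. It leaves open how bad such maxima are, how many there can be, what happens for other weights, and whether another smoothing avoids them.

Table 1 suggests an answer to the last question. Showing all three items is locally optimal, since the first two must be dropped together. Give the items probabilities $(1-\varepsilon,1-\varepsilon,1)$. Independent decisions have expected quality $28-2\varepsilon+4\varepsilon^2$. If all probabilities are compared with the same uniform random number, the expected quality is $28+2\varepsilon$.

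Table 1. **A spurious local maximum: relevances $(12,12,30)$, weights $1,1/2,1/3$**

| Selected items | $1,2,3$ | $1,3$ or $2,3$ | $1,2$ | $3$ |
|---|---|---|---|---|
| Quality | 28 | 27 | 18 | 30 |

**This paper makes four contributions:**

(1) For four smoothings, we characterize the weights that admit no spurious local maxima. This extends the positive part of the earlier theorem from geometric weights to all log-convex and all log-concave weights (Section 4.1).

(2) We determine the exact worst-case loss at a local maximum of the two existing objectives (Section 4.2).

(3) We give sharp bounds on the number of strict local maxima (Section 4.3).

(4) We evaluate the losses for standard measures and show that noisy gradient ascent can need exponential time (Section 5).

## 2. Problem Setting

### 2.1. Selection and Its Smoothings

A *list* is a vector $r\in[0,\infty)^n$ of relevances. Fix weights $1=w_1\ge w_2\ge\dots>0$. The quality of a sequence $a$ is $Q(a)=\sum_j a_jw_j$. For a *selection* $S\subseteq[n]$, $Q(S)$ is the quality of the corresponding subsequence of $r$, and $\mathrm{OPT}(r)=\max_SQ(S)$. Put
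$$W_j=w_1+\dots+w_j,\qquad h_j=1-w_{j+1}/w_j,\qquad W_0=h_0=0.$$
The weights are *log-convex* if $h_1\ge h_2\ge\cdots$, *log-concave* if $h_1\le h_2\le\cdots$, and *geometric* if both hold.

Let $p\in[0,1]^n$, let $s_i=p_1+\dots+p_i$, and let $U$ be uniform on $[0,1)$. We consider three random selections, each containing item $i$ with probability $p_i$:

– **Independent decisions.** The expected quality $G_{\rm ind}(p)$ is the objective $Q_{\rm smooth}$ of Ustimenko et al. (2019).

– **Shared threshold.** Select $\{i:p_i>U\}$. The expected quality is $G_{\rm thr}(p)$.

– **Systematic sampling.** Select $i$ if $\lfloor s_i+U\rfloor>\lfloor s_{i-1}+U\rfloor$. Let $W(\cdot)$ interpolate the $W_j$ linearly. Since $\mathbb E\,W_{\lfloor s+U\rfloor}=W(s)$, the expected quality is
$$G_{\rm sys}(p)=\sum_i r_i\big(W(s_i)-W(s_{i-1})\big).$$

The fourth objective is the lower bound $Q^{\rm low}_{\rm smooth}$ of the earlier paper:
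$$G_{\rm low}(p)=\sum_i r_ip_i\,w(1+s_{i-1}).$$
Whenever we discuss it, $w(\cdot)$ is a convex, non-increasing, differentiable function on $[1,\infty)$ with $w(j)=w_j$. Then $G_{\rm low}$ is convex in each coordinate. We identify selections with vertices of the cube. All four objectives equal $Q$ at the vertices and have maximum $\mathrm{OPT}(r)$.

### 2.2. Local vs Global Maxima

We take local maxima in the closed cube. For scores $f_i$ with $p_i=\sigma(f_i)$, where $\sigma$ is the sigmoid, this means allowing infinite scores. A local maximum is *spurious* if it is not global.

A local maximum is a *trap* if no continuous path from it, along which the objective is non-decreasing, reaches a larger value. Every strict local maximum is a trap; the definition excludes only plateaus with an exit. The *locality gap* $\rho_n$ of an objective $G$ is the supremum of $\mathrm{OPT}(r)/G(p)$ over nonzero lists of at most $n$ items and their traps $p$.

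As in the earlier theorem, the predictions on the items are free variables. The objective of a training set is then a sum over lists with disjoint variables, so it suffices to study one list.

### 2.3. Analysis

Write $x^{[k]}$ for $k$ copies of $x\ge0$, and define
$$\phi_l(x)=Q(x^{[l-1]},1)=xW_{l-1}+w_l,\qquad \Phi_n(x)=\max_{l\le n}\phi_l(x).$$
We use four elementary facts.

**(F1)** $\mathrm{OPT}$ is monotone and sublinear in $r$, being a maximum of linear forms with nonnegative coefficients.

**(F2)** $\phi_1(x)=1$ and $\phi_{l+1}(x)-\phi_l(x)=w_l(x-h_l)$.

**(F3)** If a list of at most $n$ items consists of entries at most $x$, then a $1$, then zeros, its optimum is at most $\Phi_n(x)$. Indeed, dropping the final zeros and selecting the $1$ never hurts.

**(F4)** For $l\ge m$, the ratio $\phi_l(x)/\phi_m(x)$ is non-decreasing in $x$, because $W_{l-1}w_m\ge W_{m-1}w_l$.

The next statement generalizes Table 1. It and all later numbered statements are proved in the supplementary material.

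**Proposition 1** *In the list $(x^{[N]},1)$, let $S$ consist of the last item and $k-1$ others. Assume that $x>h_{k-1}$ unless $k=1$, and that $x<h_k$ unless $k=N+1$. Then $S$ is a strict local maximum of $G_{\rm ind}$ and a trap of $G_{\rm sys}$. If $k=N+1$, it is strict for $G_{\rm sys}$ too.*

## 3. Related Work

The closest result is Theorem 1 of Ustimenko et al. (2019), described above. We know of no later characterization or quantitative analysis of these local maxima. Ustimenko & Prokhorenkova (2020) prove global convergence of Langevin boosting for a class of losses that includes LSO. Our Theorem 5 shows that dynamics of this kind can be exponentially slow. For known relevances, Spirin et al. (2015) compute $\mathrm{OPT}$ by dynamic programming, and Nardini et al. (2021) give faster exact and approximate filters. These algorithms do not address the shape of a training objective.

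The correlated smoothings are classical. The function $G_{\rm thr}$ is the extension of Lovász (1983), and systematic sampling is due to Madow (1949). The Lovász extension is concave exactly for supermodular functions, and Koehler & Shin (2025, Appendix F) contrast it with independent smoothing in that case. This argument is unavailable here: if $w_2<1$, then $Q$ is not supermodular even on the list $(1,1)$.

Our proofs borrow the idea of monotone optimal policies from dynamic programming (Puterman, 1994). The change of variables for $G_{\rm sys}$ is analogous to passing from policies to occupation measures (Manne, 1960). The term "locality gap" comes from the analysis of local search (Arya et al., 2004).

## 4. Approach

### 4.1. Removing Local Maxima

**Theorem 1** *Fix $n\ge3$. Call an objective benign if it has no spurious local maximum on any list of at most $n$ items. Then:*

*1) $G_{\rm thr}$ is benign if and only if $h_1\ge\dots\ge h_{n-1}$.*

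*2) $G_{\rm sys}$ is benign if and only if $h_1\le\dots\le h_{n-1}$.*

*3) $G_{\rm ind}$ is benign if and only if $h_1=\dots=h_{n-1}$.*

*4) $G_{\rm low}$ is benign if and only if $w$ is constant.*

*Whenever a condition fails, some list has a strict spurious local maximum.*

Part 1 covers DCG. Informally, under log-convex weights, an item that is worth taking remains so when more items precede it. A mistake can therefore be repaired by only adding items or only removing items, and a shared threshold makes both moves local. The rule also suits a distributed search engine, since each decision needs only the item's own score and one random number per query.

In part 3, sufficiency, and necessity for strictly monotone $h$, are due to Ustimenko et al. (2019). Part 4 corrects their claim for $G_{\rm low}$ under geometric weights, with local maxima understood in the usual topological sense. For example, $w(x)=2^{1-x}$ and $r=(0.6,1)$ give $G_{\rm low}=0.6p_1+2^{-p_1}p_2$. Since $0.6<\ln2$, the vertex $(0,1)$ is a strict local maximum of value $1$, whereas the optimum is $1.1$.

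The objectives $G_{\rm thr}$ and $G_{\rm sys}$ are piecewise linear, and some nonsmoothness is unavoidable. Any expected quality with marginals $p$ agrees with $G_{\rm ind}$ on the edges of the cube. If it is differentiable at the vertices, it has the same gradients there and inherits every strict local maximum of $G_{\rm ind}$.

### 4.2. Measuring Local Maxima

**Worst-case lists** For $G_{\rm ind}$, put $\alpha_l=w_{l-1}-w_l$ and $\beta_l=w_l-w_{l+1}$. For $G_{\rm low}$, put $\alpha_l=\beta_l=-w'(l)$. For $m\ge1$, let $a^m_m=1$, let $a^m_j=0$ for $j>m$, and define
$$a^m_j=\frac1{w_j}\sum_{l>j}a^m_l\alpha_l\quad(j<m),\qquad t^m_j=\frac1{w_j}\sum_{l\ge j}a^m_l\beta_l.\tag{1}$$
An *$m$-comb* is a list obtained from the *spine* $(a^m_1,\dots,a^m_m)$ by inserting, for each $j\le m$, any number of *teeth* of relevance $t^m_j$ just before $a^m_j$.

**Theorem 2** *For each of $G_{\rm ind}$ and $G_{\rm low}$, all weights and all $n$,*
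$$\rho_n=\max\left\{\frac{\mathrm{OPT}(r)}{Q(a^m)}:\ m\le n,\ r\text{ is an }m\text{-comb of at most }n\text{ items}\right\}.$$
*Strict local maxima approach this value. It can be computed in $O(n^4)$ arithmetic operations.*

**Closed forms** With maxima over $1\le m<n$ and $1\le l\le n$, let
$$A_n=\max\frac{\phi_l(h_m)}{\phi_m(h_m)},\qquad R_n=\max\frac{\phi_l(h_m)}{\phi_m(\min\{h_{m-1},h_m\})}.$$

**Theorem 3** *For all weights and $n\ge2$,*
$$\rho^{\rm sys}_n=A_n\le\rho^{\rm ind}_n\le R_n\le\rho^{\rm ind}_{2n-2}.$$
*For log-convex weights,*
$$\rho^{\rm ind}_n=\rho^{\rm sys}_n=\max\left\{h_1W_{n-1}+w_n,\ \frac1{h_{n-1}W_{n-1}+w_n}\right\}.$$

**Corollary 1** *Over lists of all lengths, the locality gap of $G_{\rm ind}$ equals $\sup_nR_n$. It is finite if and only if the weights are constant or $\limsup_j w_{j+1}/w_j<1$.*

### 4.3. Counting Local Maxima

The earlier theorem treats the two classes of weights alike. Their numbers of local maxima are very different.

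**Theorem 4** *Let $n\ge3$. On a list of at most $n$ items, the number of strict local maxima of $G_{\rm ind}$ is at most*

*1) $\lceil n/2\rceil$ for log-convex weights;*

*2) $\binom{n-1}{\lfloor(n-1)/2\rfloor}$ for log-concave weights.*

*The bounds are attained for every strictly log-convex and every strictly log-concave sequence, respectively.*

Thus log-concave weights allow exponentially many strict maxima, but by Corollary 1 all are within a constant factor of the optimum. DCG allows only a few, and they can be arbitrarily poor.

## 5. Results for Standard Measures

**Locality gaps** Let $H_n=\sum_{j\le n}1/j$. For $0<\gamma<1$, put $\lambda=\ln(1/\gamma)$ and $\kappa=(1+\lambda)\gamma<1$.

**Corollary 2** *For $n\ge2$, the locality gaps are as in Table 2.*

Table 2. **Locality gaps; $\sim$ refers to $n\to\infty$**

| Measure and $w(x)$ | $G_{\rm ind}$ and $G_{\rm sys}$ | $G_{\rm low}$ | $G_{\rm thr}$ |
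|---|---|---|---|
| DCG, $1/\log_2(1+x)$ | $\sim\left(1-\frac1{\log_23}\right)\frac n{\log_2n}$ | $\sim\frac n{2\ln n}$ | $1$ |
| DCG-RR, $1/x$ | $\max\left\{\frac{H_{n-1}}2+\frac1n,\frac n{1+H_{n-1}}\right\}$ | $\max\left\{H_n,\frac n{H_n}\right\}$ | $1$ |
| RBP, $\gamma^{x-1}$ | $1$ | $\max_{m\le n}\kappa^{1-m}\phi_{n-m+1}(\lambda)$ | $1$ |

Ustimenko et al. (2019) train with DCG-RR and $n=500$. There the gaps of their two objectives are about 64 and 74. For RBP, the gap of $G_{\rm low}$ is at least $\kappa^{1-n}$, which is exponential in $n$.

**Noisy gradient ascent** The same authors observed that training from $f_i=0.01$ drops almost no items. On a suitable list, training from this start provably fails, even with noise and shrinkage.

**Theorem 5** *Take DCG-RR, $n\ge25$ and the list $((14/n)^{[n-1]},1)$. From any fixed $f^0\ge0$, run*
$$f^{t+1}=\zeta_tf^t+\eta_t\nabla_fG_{\rm ind}(\sigma(f^t))+\xi^t,$$
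*where $\zeta_t,\eta_t\ge0$ are deterministic and all $\xi^t_i$ are independent and symmetric about zero. With probability at least $1-(t_{\max}+1)e^{-(n-1)/8}$,*
$$G_{\rm ind}(\sigma(f^t))\le\frac{14H_n+10}{n}\,\mathrm{OPT}(r)\qquad\text{for all }t\le t_{\max}.$$

## 6. Conclusions

For log-convex and log-concave weights, the local maxima of LSO can be removed by correlating the decisions, with no bias in the objective. Under independent decisions, their worst-case quality and number are now known exactly. These results concern free predictions and positive weights, so they do not cover restricted model classes or truncated measures. We have not proved a convergence rate for subgradient methods on the correlated objectives, nor tested them on data.

---

# Supplementary Material

For a $C^1$ objective, a vertex is a strict local maximum if its partial derivatives are positive on selected items and negative on the others. Since $G_{\rm ind}$ is affine in each coordinate, its strict local maxima are exactly the vertices at which changing any single decision strictly lowers $Q$.

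## 1. Proof of Proposition 1

By (F2), removing a copy of $x$ changes $Q$ by $-w_{k-1}(x-h_{k-1})$, and adding one changes it by $w_k(x-h_k)$. Removing the last item changes it by $-w_k$. Every available change is negative, which proves the claim for $G_{\rm ind}$.

Put $s=s_N$, and let $\bar\phi$ interpolate the values $\bar\phi(j)=\phi_{j+1}(x)$ linearly on $[0,N]$. Then
$$G_{\rm sys}(p)=xW(s)+W(s+p_{N+1})-W(s)\le\bar\phi(s),$$
with equality if and only if $p_{N+1}=1$. The function $\bar\phi$ has a strict local maximum at $k-1$. Hence $S$ is a local maximum. Moreover, $s$ stays equal to $k-1$ along any non-decreasing path from $S$, so $S$ is a trap. If $k=N+1$, then $S$ is the only point with $s=k-1$ and $p_{N+1}=1$, so it is strict. ∎

## 2. Proof of Theorem 1

### 2.1. Sufficiency in Part 1

Assume $h_1\ge\dots\ge h_{n-1}$. We treat a list of length $n$; the argument for shorter lists is the same.

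For $0\le k<i$, let $V_i(k)$ be the largest total contribution of items $i,\dots,n$ when $k$ earlier items are selected. Thus $V_{n+1}=0$ and
$$V_i(k)=\max\{V_{i+1}(k),\ r_iw_{k+1}+V_{i+1}(k+1)\}.$$
Call the decision to skip or take item $i$ *correct* if it attains this maximum. A completion of a given prefix is optimal if and only if all its decisions are correct. For $1\le j\le i$, put
$$\tau_i(j)=\frac{V_{i+1}(j-1)-V_{i+1}(j)}{w_j}.$$
With $j-1$ earlier items selected, taking $i$ is correct if and only if $r_i\ge\tau_i(j)$. Skipping it is correct if and only if $r_i\le\tau_i(j)$.

**Lemma 1** *Each $\tau_i(j)$ is non-increasing in $j$.*

*Proof.* We have $\tau_n=0$. For $1\le j<i$,
$$V_i(j-1)=V_{i+1}(j)+w_j\max\{r_i,\tau_i(j)\},$$
$$V_i(j)=V_{i+1}(j)+w_{j+1}\big(r_i-\tau_i(j+1)\big)_+.$$
Subtraction gives
$$\tau_{i-1}(j)=\max\{r_i,\tau_i(j)\}-(1-h_j)\big(r_i-\tau_i(j+1)\big)_+.$$
If $\tau_i$ is non-increasing, so is the first term. The subtracted term is then a product of nonnegative non-decreasing functions of $j$. The lemma follows by backward induction. ∎

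**Lemma 2** *Let $S_1\subsetneq\dots\subsetneq S_d$ be selections, not all optimal. Put $S_0=\emptyset$ and $S_{d+1}=[n]$. There are $c\in[d]$ and a selection $T$ with $Q(T)>Q(S_c)$ such that $S_c\subseteq T\subseteq S_{c+1}$ or $S_{c-1}\subseteq T\subseteq S_c$.*

*Proof.* Let $i$ be the last item at which one of $S_1,\dots,S_d$ decides incorrectly, and fix one such decision.

If it is a skip, let $c\in[d]$ be largest with $i\notin S_c$, and put $(X,Y)=(S_c,S_{c+1})$. If it is a take, let $c\in[d]$ be smallest with $i\in S_c$, and put $(X,Y)=(S_{c-1},S_c)$. In both cases $i\in Y\setminus X$, and by Lemma 1 the decision of $S_c$ at $i$ is incorrect.

Let $T$ agree with $S_c$ before $i$ and make the opposite, correct, decision at $i$. We extend $T$ by correct decisions while keeping $X\subseteq T\subseteq Y$ on every prefix. Consider the next item $l>i$.

– If $l\in X$, then $X$ is one of $S_1,\dots,S_d$, so it takes $l$ correctly. The set $T$ has at least as many earlier items as $X$. By Lemma 1, taking $l$ is correct for $T$, and we take it.

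– If $l\notin Y$, then $Y$ is one of $S_1,\dots,S_d$, so it skips $l$ correctly. The set $T$ has at most as many earlier items as $Y$. By Lemma 1, skipping $l$ is correct for $T$, and we skip it.

– Otherwise we make any correct decision.

The resulting $T$ completes the common prefix optimally, and $S_c$ does not. Hence $Q(T)>Q(S_c)$. ∎

Suppose $p$ is not a global maximum of $G_{\rm thr}$. The values that $\{i:p_i>U\}$ takes with positive probability form a chain $S_1\subsetneq\dots\subsetneq S_d$, and not all are optimal. Apply Lemma 2 and move a small probability $\varepsilon$ from $S_c$ to $T$.

The new distribution is again supported on a chain. Any such distribution is the shared-threshold distribution of its marginals: assign its sets, from largest to smallest, to consecutive intervals of values of $U$. Therefore, for all small $\varepsilon>0$,
$$G_{\rm thr}\big(p+\varepsilon(\mathbf 1_T-\mathbf 1_{S_c})\big)=G_{\rm thr}(p)+\varepsilon\big(Q(T)-Q(S_c)\big)>G_{\rm thr}(p).$$
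So $p$ is not a local maximum.

### 2.2. Sufficiency in Parts 2–4

We use the following multiplier rule (Clarke, 1983, Theorem 6.1.1 and the sum rule). Suppose that a point of $\mathbb R^n$ locally minimizes $g_0$ subject to finitely many constraints $g_i\le0$, with all functions locally Lipschitz. Then there are $c_i\ge0$, not all zero and vanishing on inactive constraints, such that $0\in\sum_{i\ge0}c_i\,\partial g_i$ at that point. Here $\partial g$ is the convex hull of the limits of gradients of $g$.

**Lemma 3** *For any weights and any list of at most $n$ items, $n\ge2$, every local maximum $p$ of $G_{\rm sys}$ satisfies $\mathrm{OPT}(r)\le A_nG_{\rm sys}(p)$.*

*Proof.* Lists of one item are trivial and $A_n$ is non-decreasing in $n$, so let the length be $n$. For $1\le m<n$, define
$$\psi(y)=\phi_m(h_m)-h_my\qquad\text{for }y\in[W_{m-1},W_m].$$
Extend $\psi$ to $\mathbb R$ by continuing its first and last pieces. It is continuous, and $\psi(W_{j-1})=w_j$ for $j\le n$. Hence $W(s+1)-W(s)=\psi(W(s))$ on $[0,n-1]$, since both sides agree at the integers and are affine between them.

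It follows that $e_i=W(s_i)-W(s_{i-1})$ defines a homeomorphism from the cube onto
$$E=\{e:\ e_i\ge0,\ \ g_i(e):=e_i-\psi(e_1+\dots+e_{i-1})\le0\ \text{ for all }i\}.$$
In these variables $G_{\rm sys}=\langle r,e\rangle$.

The affine pieces of $g_i$ have the form $\langle v_{i,m},e\rangle-\phi_m(h_m)$, where $v_{i,m}=(h_m^{[i-1]},1,0^{[n-i]})$. The set $\partial g_i(e)$ lies in the convex hull of the $v_{i,m}$ whose pieces equal $g_i$ at $e$. At a local maximum $e$, the multiplier rule therefore gives nonnegative $c_0$, $c_{i,m}$ and a vector $\nu\ge0$, not all zero, with
$$c_0r+\nu=\sum_{i,m}c_{i,m}v_{i,m},\qquad\langle\nu,e\rangle=0,$$
where $c_{i,m}>0$ only if $\langle v_{i,m},e\rangle=\phi_m(h_m)$. Taking the inner product with $e$,
$$c_0\langle r,e\rangle=\sum_{i,m}c_{i,m}\phi_m(h_m).$$
Since $\phi_m(h_m)>0$, the case $c_0=0$ would make all multipliers vanish. So we may take $c_0=1$. By (F1) and (F3),
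$$\mathrm{OPT}(r)\le\sum_{i,m}c_{i,m}\Phi_n(h_m)\le A_n\sum_{i,m}c_{i,m}\phi_m(h_m)=A_n\langle r,e\rangle.\qquad∎$$

If $h_1\le\dots\le h_{n-1}$, then (F2) shows that $l=m$ maximizes $\phi_l(h_m)$ over $l\le n$. So $A_n=1$, which gives part 2.

If $h_1=\dots=h_{n-1}=h$, then $G_{\rm ind}=\langle r,e\rangle$ with
$$e_i=p_i\prod_{j<i}(1-hp_j)=p_i\Big(1-h\sum_{j<i}e_j\Big).$$
Here $\psi(y)=1-hy$, so this is another homeomorphism from the cube onto $E$. Part 3 thus follows from part 2. In part 4, constant $w$ makes $G_{\rm low}$ linear.

### 2.3. Necessity

**Suppose $h_{m-1}<h_m$ for some $2\le m<n$.** Choose $h_{m-1}<x<y<h_m$. In the list $(M^{[m-2]},x,y,1)$, let $S$ contain every item except $y$.

By (F2), adding $y$ lowers $Q$, and so does removing $x$. Removing the last item, with or without $x$, also lowers $Q$. For large $M$, every subset missing a copy of $M$ is worse than $S$. Thus $S$ is strictly better than all its proper subsets and supersets.

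Near $S$, the set $\{i:p_i>U\}$ is always a subset or a superset of $S$. Hence $S$ is a strict local maximum of $G_{\rm thr}$, as well as of $G_{\rm ind}$. It is spurious, because replacing $x$ by $y$ improves it.

**Suppose $h_{m-1}>h_m$ for some $2\le m<n$.** By (F2), $\phi_{m-1}(h_m)>\phi_{m+1}(h_m)$. For $x$ slightly above $h_m$, selecting all of $(x^{[m]},1)$ is therefore suboptimal. By Proposition 1, this selection is a strict local maximum of $G_{\rm sys}$ and of $G_{\rm ind}$.

**Suppose $w(\cdot)$ is not constant.** By convexity, $\lambda_1=-w'(1)$ is positive and at least $h_1$.

If $\lambda_1>h_1$, take the list $(x,1)$ with $h_1<x<\lambda_1$. The gradient of $G_{\rm low}$ at $(0,1)$ is $(x-\lambda_1,1)$, so this vertex is a strict local maximum. The vertex $(1,1)$ is better.

If $\lambda_1=h_1$, then $w$ is affine on $[1,2]$, so $w'(2)=-\lambda_1$ and $w_2<1$. Take the list $(x,y,1)$ with $\lambda_1<x<y<\lambda_1/w_2$. The gradient at $(1,0,1)$ is $(x-\lambda_1,\ yw_2-\lambda_1,\ w_2)$, so this vertex is a strict local maximum. The vertex $(0,1,1)$ is better. ∎

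## 3. Proof of Theorem 2

Let $G$ be $G_{\rm ind}$ or $G_{\rm low}$, and let $C$ be the maximum in the theorem. Consider a vertex with selected relevances $a=(a_1,\dots,a_k)$. An unselected item lies in *slot* $j$ if exactly $j-1$ selected items precede it. Put
$$c_j(a)=a_j-\frac1{w_j}\sum_{l>j}a_l\alpha_l,\qquad t_j(a)=\frac1{w_j}\sum_{l\ge j}a_l\beta_l.$$
The partial derivative of $G$ is $w_jc_j(a)$ for the $j$-th selected item, and $w_j(r_i-t_j(a))$ for an unselected item $i$ in slot $j$. By (1), $c_j(a^m)=\mathbb 1\{j=m\}$ and $t_j(a^m)=t^m_j$.

**Upper bound** Let $p$ be a trap. A convex function on an interval is non-decreasing from any given point toward one of the endpoints. Since $G$ is convex in each coordinate, a non-decreasing path leads from $p$ to a vertex $S$.

As $p$ is a trap, $Q(S)=G(p)$, and no edge leaving $S$ has a positive derivative. Thus all $c_j(a)\ge0$, and $r_i\le t_j(a)$ for every unselected item $i$ in slot $j$.

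The linear map $a\mapsto(c_1(a),\dots,c_k(a))$ is triangular with unit diagonal. Hence $a=\sum_{m\le k}c_m(a)a^m$. Let $r^m$ be the list that gives relevance $a^m_j$ to the $j$-th selected item and $t^m_j$ to each unselected item in slot $j$. It is an $m$-comb followed by zeros, and $r\le\sum_mc_m(a)r^m$ coordinatewise. By (F1),
$$\mathrm{OPT}(r)\le\sum_mc_m(a)\,\mathrm{OPT}(r^m)\le C\sum_mc_m(a)\,Q(a^m)=C\,G(p).$$

**Lower bound** Take a maximizing $m$-comb and delete its teeth of zero relevance. This leaves $\mathrm{OPT}$ unchanged, because the weights are non-increasing. Replace the spine by $a=a^m+\varepsilon\sum_{j\le m}a^j$, and multiply the remaining teeth by $1-\varepsilon$.

Now every $c_j(a)$ is positive, and each tooth in slot $j$ is strictly below $t^m_j\le t_j(a)$. So the spine is a strict local maximum. Its ratio tends to $C$ as $\varepsilon\to0$.

**Computation** For fixed $m$, choose the comb and its selection together. Unselected teeth can be omitted. A state records the numbers of spine items passed, teeth used and items selected. A move takes a tooth, takes the next spine item, or skips that item. This is a longest-path problem in an acyclic graph of size $O(n^3)$, and there are $n$ values of $m$. ∎

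## 4. Proofs of Theorem 3 and Corollary 1

**Both gaps are at least $A_n$** Fix $m<n$ and $l\le n$. If $l\le m$, apply Proposition 1 with $N=m$, $k=m+1$ and $x\downarrow h_m$. The ratio is at least $\phi_l(x)/\phi_{m+1}(x)$, which tends to $\phi_l(h_m)/\phi_m(h_m)$.

Let $l>m$. If $h_m=0$, this term of $A_n$ is at most $1$. Otherwise, let $k$ be the first index at which $h_1,\dots,h_m$ attains its maximum, so that $h_k>h_{k-1}$. By (F4) and then (F2),
$$\frac{\phi_l(h_m)}{\phi_m(h_m)}\le\frac{\phi_l(h_k)}{\phi_m(h_k)}\le\frac{\phi_l(h_k)}{\phi_k(h_k)}.$$
Proposition 1 with $N=n-1$ and $x\uparrow h_k$ shows that both gaps are at least the last expression. Together with Lemma 3, this gives $\rho_n^{\rm sys}=A_n\le\rho_n^{\rm ind}$.

**The bounds involving $R_n$** For $G_{\rm ind}$, the sums in (1) telescope:
$$a^m_j=h_{m-1}\quad(j<m),\qquad t^m_j=\Big(1-\frac{w_m}{w_j}\Big)h_{m-1}+\frac{w_m}{w_j}h_m\quad(j\le m).$$
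In particular, $Q(a^m)=\phi_m(h_{m-1})$. We bound the ratio of an $m$-comb by (F3).

– If $m<n$ and $h_m\ge h_{m-1}$, all entries before the last are at most $h_m$. The ratio is at most $\Phi_n(h_m)/\phi_m(h_{m-1})\le R_n$.

– Otherwise $m\ge2$ and these entries are at most $h_{m-1}$, since there are no teeth when $m=n$. By (F2), $\phi_m(h_{m-1})=\phi_{m-1}(h_{m-1})$. So the ratio is at most $A_n\le R_n$.

Hence $\rho^{\rm ind}_n\le R_n$.

A term of $R_n$ with $h_m\le h_{m-1}$ is also a term of $A_n$. For any other term, take the $m$-comb with $l-1$ teeth in slot $m$. It has at most $2n-2$ items, and its optimum is at least $\phi_l(h_m)$. Hence $R_n\le\rho^{\rm ind}_{2n-2}$.

**Log-convex weights** Here $R_n=A_n$, since $\phi_1=1$ and $h_m\le h_{m-1}$ for $m\ge2$. By (F2), on $1\le j\le n$ the sequence $\phi_j(h_1)$ is non-decreasing and $\phi_j(h_{n-1})$ is non-increasing. Both start at $1$. By (F4),
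$$\frac{\phi_l(h_m)}{\phi_m(h_m)}\le\frac{\phi_l(h_1)}{\phi_m(h_1)}\le\phi_n(h_1)\qquad(l\ge m),$$
$$\frac{\phi_l(h_m)}{\phi_m(h_m)}\le\frac{\phi_l(h_{n-1})}{\phi_m(h_{n-1})}\le\frac1{\phi_n(h_{n-1})}\qquad(l\le m).$$
The pairs $(m,l)=(1,n)$ and $(n-1,1)$ attain these bounds. ∎

**Proof of Corollary 1** The formula follows from Theorem 3. Constant weights give gap $1$.

If $\liminf h_j>0$, then $W_\infty=\sum_jw_j$ is finite. The numerators in $R_n$ are at most $W_\infty$. The denominators are positive and, for $m\ge2$, at least $\min\{h_{m-1},h_m\}$. So they are bounded away from zero, and the gap is finite.

Now suppose that the weights are not constant and $\liminf h_j=0$. If $W_\infty=\infty$, fix $m$ with $h_m>0$ and let $l\to\infty$. If $W_\infty<\infty$, take $l=1$ and let $m\to\infty$ along a subsequence with $h_m\to0$, so that $\phi_m(h_m)\to0$. In both cases $R_n$ is unbounded. ∎

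## 5. Proof of Theorem 4

For a sequence $b$, put $\theta_b(j)=w_j^{-1}\sum_{c\ge1}b_c(w_{j+c-1}-w_{j+c})$. Inserting an item of relevance $x$ at position $j$, in front of the selected items $b$, changes $Q$ by $w_j(x-\theta_b(j))$. Also $\theta_\emptyset=0$ and
$$\theta_{(x,b)}(j)=x-(1-h_j)\big(x-\theta_b(j+1)\big).\tag{2}$$

**Upper bounds** Let $S\ne S'$ be strict local maxima. Let $i$ be the last item on which they differ, say $i\in S\setminus S'$. Let $b$ be their common sequence of selected relevances after $i$. Put $j=|S|-|b|$ and $j'=|S'|-|b|+1$. Strictness gives
$$\theta_b(j)<r_i<\theta_b(j').\tag{3}$$

Suppose that $h_{j'+c}\le h_{j+c}$ for all $c\ge0$. Write $b^{>c}$ for $b$ without its first $c$ entries. We show by backward induction on $c$ that
$$\theta_{b^{>c}}(j'+c)\le\theta_{b^{>c}}(j+c).$$
Both sides vanish for $c=|b|$. If the inequality holds for some $c\ge1$, then local optimality of $S$ gives
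$$0<b_c-\theta_{b^{>c}}(j+c)\le b_c-\theta_{b^{>c}}(j'+c),$$
and (2) yields the inequality for $c-1$. At $c=0$ it contradicts (3).

For log-convex weights we must therefore have $j'<j$, that is, $|S'|\le|S|-2$. For log-concave weights we must have $j'>j$, that is, $|S'|\ge|S|$. As $i\in S\setminus S'$, neither set then contains the other.

Every strict local maximum contains the last item, since adding that item never lowers $Q$. In the log-convex case, the sizes thus lie in $[1,n]$ and differ pairwise by at least $2$, which gives $\lceil n/2\rceil$. In the log-concave case, deleting the last item leaves an antichain on at most $n-1$ points. An antichain of subsets of an $N$-set has at most $\binom N{\lfloor N/2\rfloor}$ members (Sperner, 1928).

**Attainment** For strictly log-concave weights, apply Proposition 1 with $N=n-1$, $k=1+\lfloor(n-1)/2\rfloor$ and $h_{k-1}<x<h_k$.

For strictly log-convex weights, start from $B_0=(1)$. The function $\theta_{B_0}(j)=h_j$ is positive and strictly decreasing. Define
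$$B_k=(x_k,x_k,B_{k-1}),\qquad\text{where }\ \theta_{B_{k-1}}(2)<x_k<\theta_{B_{k-1}}(1).$$
By (2), if $\theta_b$ is decreasing and $x>\theta_b(2)$, then $\theta_{(x,b)}$ is strictly decreasing and everywhere below $x$. Applying this twice shows that the construction can continue and that $x_{k+1}<x_k$.

Take the list $B_K$ with $K=\lceil n/2\rceil-1$, and select its suffix $B_k$ for some $0\le k\le K$. We check every single change.

– An unselected item would enter at position $1$, and its relevance is at most $x_{k+1}<\theta_{B_k}(1)$.

– For $l\le k$, the second copy of $x_l$ has a position $j\ge2$, so $x_l>\theta_{B_{l-1}}(j)$.

– The first copy of $x_l$ exceeds $\theta_{(x_l,B_{l-1})}(j)$ for every $j$.

– The last item has positive relevance.

So all $K+1$ suffixes are strict local maxima. ∎

## 6. Proof of Corollary 2

All three weight sequences are log-convex. The columns for $G_{\rm thr}$, $G_{\rm ind}$ and $G_{\rm sys}$ follow from Theorems 1 and 3. For DCG we use $W_n\sim n/\log_2n$ and $1/\phi_n(h_{n-1})\le1/w_n=O(\log n)$.

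For $G_{\rm low}$, put $\lambda_j=-w'(j)/w_j$ and drop the superscript $m$. Equation (1) gives $t_m=\lambda_m$ and
$$a_j=(1-h_j)t_{j+1},\quad t_j=(1+\lambda_j)a_j\quad(j<m),\qquad t_1=\sum_l\lambda_la_lw_l.$$
We apply Theorem 2.

**DCG** Here $\lambda_j=1/((j+1)\ln(j+1))$ is decreasing, and
$$(1+\lambda_j)(1-h_j)=\frac{\ln(j+1)+1/(j+1)}{\ln(j+2)}\ge1.$$
So all entries of a comb before the last are at most $t_1\le\lambda_1Q(a)$. Since $Q(a)\ge w_n$, (F3) bounds the ratio by $\lambda_1W_{n-1}+1/w_n$. The $1$-comb with $n-1$ teeth has ratio at least $\lambda_1W_{n-1}\sim n/(2\ln n)$.

**DCG-RR** Here $t_j=1/m$ for $j\le m$, $a_j=j/((j+1)m)$ for $j<m$, and $Q(a)=H_m/m$. By (F2), $\phi_l(1/m)$ is largest at $l=1$ or $l=n$. By (F3), the ratio is at most
$$\max\left\{\frac m{H_m},\ \frac{H_{n-1}+m/n}{H_m}\right\}.$$
The first term is at most $n/H_n$. The second equals $H_n$ for $m=1$, and for $m\ge2$ it is at most $\frac23(H_{n-1}+1)\le H_n$. The $n$-comb gives ratio at least $n/H_n$, and the $1$-comb with $n-1$ teeth gives $H_n$.

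**RBP** Here $t_j=\lambda\kappa^{m-j}\le\lambda$, $a_j\le\gamma\lambda\le1-\gamma$ for $j<m$, and $Q(a)=t_1/\lambda=\kappa^{m-1}$. Prepending an item $x$ changes the optimum from $V$ to $\max\{V,x+\gamma V\}$. Every nonempty suffix of a comb has $V\ge1$, so the earlier spine items never increase the optimum. There are at most $n-m$ teeth, and $\lambda\ge1-\gamma$. By (F2) and (F3), the optimum is therefore at most $\phi_{n-m+1}(\lambda)$. Placing $n-m$ teeth in slot $m$ attains this value. ∎

## 7. Proof of Theorem 5

Put $N=n-1$ and $x=14/n$. Define $y^0=0$ and $y^{t+1}=\zeta_ty^t+\xi^t$. For each $t$, the coordinates of $y^t$ are independent and symmetric. By Hoeffding's inequality, the probability that fewer than $N/4$ of $y^t_1,\dots,y^t_N$ are nonnegative is at most $e^{-N/8}$. We work on the event that this happens for no $t\le t_{\max}$.

We show by induction that $f^t_i\ge y^t_i$ for all $i\le N$. This holds at $t=0$. If it holds at time $t$, then at least $N/4$ of the first $N$ probabilities are at least $1/2$.

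Fix $i\le N$, and let $K$ count the selected items in $[N]\setminus\{i\}$. Its mean $\mu$ satisfies $\mu\ge(n-5)/8\ge n/10$. Independence gives $\mathbb E(1-u)^K\le e^{-\mu u}$ for $u\in[0,1]$. Hence
$$\mathbb E\frac1{K+1}=\int_0^1\mathbb E(1-u)^K\,du\le\frac1\mu,$$
$$\mathbb E\frac1{(K+1)(K+2)}=\int_0^1u\,\mathbb E(1-u)^K\,du\le\frac1{\mu^2}.$$
By Jensen's inequality and the second bound,
$$\frac{\partial G_{\rm ind}}{\partial p_i}=\mathbb E\left[\frac x{K+1}-\frac{p_n}{(K+1)(K+2)}\right]\ge\frac x{\mu+1}-\frac1{\mu^2}\ge0,$$
because $(\mu+1)/\mu^2\le10/n+100/n^2\le x$. Since $\sigma$ is increasing, $f^{t+1}_i\ge\zeta_tf^t_i+\xi^t_i\ge y^{t+1}_i$. This completes the induction.

At every $t\le t_{\max}$, the first $N$ items contribute at most $xH_n$. The last item contributes at most $\mathbb E\frac1{K+1}\le10/n$. Selecting the last item alone shows that $\mathrm{OPT}(r)\ge1$, and the theorem follows. ∎
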